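\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\LN}{\operatorname{LN}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Weight Decay Does Not Make Transformer Losses Villani: A Short Disproof and a Direct Route to Functional Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weight decay is expected to help Langevin dynamics mix on the loss of a Transformer. The main theorem of Das and Dutta (arXiv:2605.06599) asserts that the regularized cross-entropy is a Villani function, with log-Sobolev constant at most $s/\lambda+d/\lambda^2$. That theorem cannot be proved as stated, because both assertions are false. A rescaling symmetry and Liouville's theorem show that Villani's growth condition fails for every depth, dataset, decay strength and temperature, unless the output matrix is degenerate. We then give short proofs of corrected inequalities whose constants depend on neither the data nor the depth. A log-Sobolev inequality holds when the readout is frozen, and a Poincar\'e inequality holds when it is trained. Neither proof differentiates the network. The log-Sobolev inequality for a trained readout is left open.
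\end{abstract}

\begin{IEEEkeywords}
Transformers, Weight Decay, Villani Function, Poincar\'e Inequality, Log-Sobolev Inequality, Langevin Dynamics.
\end{IEEEkeywords}

\section{Introduction}

Transformers are usually trained on a cross-entropy loss $\Ls$ with a quadratic penalty. Langevin dynamics is a standard model of noisy training, and its speed is governed by the Poincar\'e and log-Sobolev constants $\CP$ and $\CLS$ of the Gibbs measure. One way to show that $\CP$ is finite is to check a pointwise growth condition associated with Villani \cite{villani,shi}.

\smallskip
\noindent\emph{Problem Statement:} For $\theta\in\R^d$ and $\lambda,s>0$, put
\[
\F(\theta)=\Ls(\theta)+\tfrac{\lambda}{2}\|\theta\|^2,\qquad
\Psi_s=\tfrac1s\|\nabla\F\|^2-\Delta\F .
\]
Theorem~1 of Das and Dutta \cite{das} makes two claims about Transformers with bounded embeddings. The first is that $\F$ is a Villani function, so that $\Psi_s\to\infty$ at infinity for each $s$. The second is that the measure proportional to $e^{-\F}$ obeys
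\begin{equation}
\CP\le\CLS\le \frac{s}{\lambda}+\frac{d}{\lambda^2},
\label{eq:claim}
\end{equation}
with $s>0$ freely chosen. We ask:
\begin{quote}
\emph{How much of this theorem is true, and how simply can the true part be proved?}
\end{quote}

\noindent\emph{Prior Work and Challenges:} The proof in \cite{das} needs $\nabla\Ls$ and $\Delta\Ls$ to be bounded on all of $\R^d$. The bounds in its appendix, however, involve the largest weight norm reached during training, so they give no control as $\|\theta\|\to\infty$. We show that this gap cannot be filled. We know of no earlier refutation.

Villani's conditions have been established for regularized two-layer networks \cite{gopalani}. Sun et al.\ \cite{sun} establish them for an attention layer with a fixed value matrix, under penalties such as a logarithmically amplified square norm. The work closest to our positive results is by Tiwary, Jhajharia and Banerjee \cite{tiwary}. For sufficiently wide fully connected networks, they prove a global Poincar\'e inequality, and a log-Sobolev inequality that is global for two layers and restricted to a spectral domain for more. Like them, we use bounded final features and convexity of the cross-entropy. Their constants are far sharper, but require curvature estimates through the layers. Ours require no such estimates and no large width.

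Several of our tools are familiar. Dinh et al.\ \cite{dinh} used rescaling symmetries to inflate curvature without changing a network. Applying the Holley--Stroock principle to bounded logits is standard; see, e.g., \cite[Sec.~5.4]{lv}. Lemma~\ref{lem:shrink} is a continuous path argument in the spirit of \cite{diaconis}.

This paper contributes the following.
\begin{enumerate}
\item A proof that $\Psi_s$ is unbounded below, for all $\lambda$ and $s$.
\item Two counterexamples to \eqref{eq:claim}. One of them excludes every bound in terms of $\lambda$, $d$ and $s$ alone.
\item Explicit data-independent inequalities, obtained by direct comparison with a Gaussian.
\end{enumerate}

Sec.~\ref{sec:prelim} fixes the model, and Sec.~\ref{sec:method} contains the proofs. Sec.~\ref{sec:geo} interprets them, Sec.~\ref{sec:opt} deduces exponential mixing, and Secs.~\ref{sec:disc}--\ref{sec:concl} state what remains open and conclude.

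\section{Theoretical Preliminaries}
\label{sec:prelim}

\subsection{Notation and Basic Operators}

The hidden width is $h\ge3$, the vocabulary size is $V\ge2$, and the depth is any positive integer. Norms are Euclidean, or Frobenius for matrices. We write $\odot$ for the entrywise product, $e_j$ for the standard basis vectors, and $\one$ for the all-ones vector. Let $P$ be the orthogonal projection of $\R^h$ onto $\one^\perp$. For a fixed $\varepsilon>0$, LayerNorm is
\[
\LN(r)=\frac{Pr}{\sqrt{\varepsilon+\|Pr\|^2/h}},\qquad \|\LN(r)\|<\sqrt h .
\]

\subsection{Transformer Forward Map}

We use the pre-LN architecture of GPT-Neo, the model tested in \cite{das}. Variants are treated in Sec.~\ref{sec:variants}. The residual vectors $r_j\in\R^h$, one per position, start at fixed input embeddings. In each block, the attention sublayer forms
\[
\tilde r_j=g\odot\LN(r_j)+b .
\]
It computes queries $W_Q\tilde r_j+b_Q$, keys $W_K\tilde r_j+b_K$ and values $W_V\tilde r_j+b_V$. Each head averages its coordinates of the values, with weights determined by the queries and keys. If $A_j$ is the concatenated result, then $W_OA_j+b_O$ is added to $r_j$. The feed-forward sublayer then adds $W_FH_j+b_F$, where $H_j$ is a GELU hidden layer fed by its own LayerNorm. All block parameters are trained. The biases $b_Q,b_K,b_V$ may be omitted without affecting any proof.

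The \emph{feature} of an input is $n=\LN(r)$, where $r$ is the final residual vector at the last position. The logits are
\begin{equation}
z=U(\bar g\odot n+\bar b),
\label{eq:logits}
\end{equation}
where $U$ has rows $u_1,\dots,u_V$. We cover three conventions for the readout $(U,\bar g,\bar b)$.
\begin{itemize}
\item[(R0)] It is frozen, with $\bar g=\one$ and $\bar b=0$. Then $\theta$ consists of the block parameters, as in the parameter count of \cite{das}.
\item[(R1)] $U$ is frozen and $(\bar g,\bar b)$ is trained. This is GPT-Neo with its tied embedding table held fixed.
\item[(R2)] $U$, $\bar g$ and $\bar b$ are all trained, with $U$ untied.
\end{itemize}
In (R0) and (R1), $B$ denotes a bound on the norms $\|u_y\|$. For tied embeddings, the embedding bound of \cite{das} serves as $B$.

We call $U$ \emph{degenerate} if all the vectors $Pu_y$ coincide. In (R0), a degenerate $U$ makes every prediction uniform.

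\subsection{Regularized Loss and Villani Functions}

For a dataset $(x_i,y_i)_{i\le N}$, the loss is
\begin{equation}
\Ls=\frac1N\sum_{i=1}^N\log\sum_{y=1}^V e^{z_y(x_i)-z_{y_i}(x_i)}\ \ge0 .
\label{eq:loss}
\end{equation}
A smooth $\F$ is a \emph{Villani function} if, for every $s>0$,
\begin{enumerate}[(i)]
\item $\F(\theta)\to\infty$ as $\|\theta\|\to\infty$;
\item $e^{-2\F/s}$ is integrable;
\item $\Psi_s(\theta)\to\infty$ as $\|\theta\|\to\infty$.
\end{enumerate}

\subsection{Functional Inequalities}

Let $\gamma=\mathcal N(0,\lambda^{-1}I_d)$. The Gibbs measure is $d\mu=Z^{-1}e^{-\Ls}d\gamma$, where $0<Z\le1$. Its constants $\CP$ and $\CLS$ are the least numbers in $[0,\infty]$ such that
\begin{align*}
\operatorname{Var}_\mu f&\le\CP\int\|\nabla f\|^2d\mu,\\
\operatorname{Ent}_\mu(f^2)&\le2\CLS\int\|\nabla f\|^2d\mu
\end{align*}
for all $C^1$ functions $f$ with bounded gradient. We use three classical facts.
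\begin{itemize}
\item One always has $\CP\le\CLS$, and for $\gamma$ both constants equal $1/\lambda$ \cite[Chs.~4--5]{bgl}.
\item \emph{Holley--Stroock} \cite{holley}: if $\Ls$ is bounded, then $\CLS\le e^{\sup\Ls-\inf\Ls}/\lambda$.
\item \emph{Liouville} \cite[Sec.~2.3]{ransford}: a subharmonic function on $\R^2$ that is bounded above is constant.
\end{itemize}

\section{Methodology}
\label{sec:method}

We take the three conditions in order. The first two hold and the third fails. We then obtain functional inequalities without it.

\begin{lemma}[Smoothness, Coercivity and Integrability]
\label{lem:easy}
$\F$ is smooth and satisfies (i) and (ii).
\end{lemma}

\begin{proof}
As $\varepsilon>0$, the loss is a composition of smooth maps. Both conditions follow from $\F\ge\frac\lambda2\|\theta\|^2$.
\end{proof}

Until further notice, $g,b,W_Q,W_K,W_V,b_V,W_O$ belong to the first attention sublayer. The operators $\nabla_{g,b}$ and $\Delta_{g,b}$ act on the $2h$ coordinates of $(g,b)$.

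\begin{lemma}[Rescaling]
\label{lem:scale}
Let $T_t$ multiply
\begin{gather*}
(g,b)\text{ by }t^{-2},\qquad b_V\text{ by }t^{-1},\\
(W_V,W_O)\text{ by }t,\qquad (W_Q,W_K)\text{ by }t^2,
\end{gather*}
and fix all other parameters. If $W_Q=W_K=0$ at $\theta$, then as $t\to\infty$,
\begin{equation}
\Psi_s(T_t\theta)=t^4\Bigl[\tfrac1s\|\nabla_{g,b}\Ls\|^2-\Delta_{g,b}\Ls\Bigr](\theta)+O(t^2).
\label{eq:scale}
\end{equation}
\end{lemma}

\begin{proof}
The map $T_t$ preserves queries and keys, divides the values by $t$, and multiplies $W_O$ by $t$. Hence $\Ls\circ T_t=\Ls$ on $\R^d$. If $T_t$ multiplies coordinate $j$ by $t^{m_j}$, differentiation gives
\begin{align*}
(\partial_j\Ls)(T_t\theta)&=t^{-m_j}\partial_j\Ls(\theta),\\
(\partial_j^2\Ls)(T_t\theta)&=t^{-2m_j}\partial_j^2\Ls(\theta).
\end{align*}
Here $m_j=-2$ on $(g,b)$, and $m_j\ge-1$ elsewhere. The penalty adds $\lambda d$ to the Laplacian and $\lambda T_t\theta$ to the gradient. The latter is $O(t^{-2})$ on $(g,b)$, and it is $O(t)$ elsewhere because $W_Q=W_K=0$. Collecting terms gives \eqref{eq:scale}.
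\end{proof}

It remains to make the bracket negative at one point. For this we need to know that the loss is not constant. Suppose that $\bar g=\one$, $\bar b=0$, and all inputs have the same feature $n$. Then $\Ls=\log E(n)$, where
\[
E(n)=\sum_{y=1}^V e^{\langle c_y,n\rangle},\qquad
c_y=P\Bigl(u_y-\frac1N\sum_i u_{y_i}\Bigr).
\]

\begin{lemma}[Nonconstancy]
\label{lem:nonconst}
If $U$ is nondegenerate, then $E$ is not constant on the sphere $S=\{v\in\one^\perp:\|v\|=\sqrt h\}$.
\end{lemma}

\begin{proof}
Let $c\ne0$ be a longest vector among the $c_y$, and put $v=\sqrt h\,c/\|c\|$. Since $h\ge3$, some $v'\in S$ is orthogonal to $v$. If $E$ were constant on $S$, the entire function $\zeta\mapsto E(v\cos\zeta+v'\sin\zeta)$ would be constant. Take $\zeta=i\rho$ with $\rho\to\infty$. Each term with $c_y=c$ equals $e^{\langle c,v\rangle\cosh\rho}$. Every other term has modulus $e^{\langle c_y,v\rangle\cosh\rho}$, with $\langle c_y,v\rangle<\langle c,v\rangle$. So the function is unbounded, a contradiction.
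\end{proof}

\begin{lemma}[Failure of Differential Growth]
\label{lem:fail}
Suppose that $U$ is trained, or is frozen and nondegenerate. Then for every $s>0$,
\[
\liminf_{\|\theta\|\to\infty}\Psi_s(\theta)=-\infty .
\]
\end{lemma}

\begin{proof}
Take $U$ nondegenerate, $\bar g=\one$ and $\bar b=0$. For $v\in S$, put
\[
W_V=e_1e_1^\top,\qquad W_O=ve_1^\top .
\]
Leave $(g,b)$ free, and set all other block parameters to zero. The loss is then a function $\ell(g_1,b_1)\ge0$ of two real variables.

When $g_1=0$, the blocks simply add $b_1v$ to each residual vector. As $b_1\to\infty$, every feature tends to $v$, and so $\ell(0,b_1)\to\log E(v)$. The value $\ell(0,0)$ does not depend on $v$. By Lemma~\ref{lem:nonconst}, we can therefore choose $v$ so that $\ell$ is not constant.

Now $\varphi=e^{-\ell/s}$ is bounded and nonconstant on $\R^2$. By Liouville's theorem, there is a point at which
\[
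0>\Delta\varphi=\frac{\varphi}{s}\Bigl[\tfrac1s\|\nabla\ell\|^2-\Delta\ell\Bigr].
\]
At the corresponding $\theta$, this bracket is the one in \eqref{eq:scale}. Thus $\Psi_s(T_t\theta)\to-\infty$, while $\|T_t\theta\|\ge\|tW_V\|=t$.
\end{proof}

The next lemma replaces condition (iii). It holds for any continuous $\Ls$. Split $\theta=(a,w)$, with $a\in\R^k$, and write $S_t(a,w)=(ta,w)$.

\begin{lemma}[Shrinking the Readout]
\label{lem:shrink}
Suppose that $M,\kappa\ge0$ and that, for all $\theta$ and all $t\in[0,1]$,
\begin{equation}
0\le\Ls(\theta)\le M+\tfrac\kappa2\|a\|^2,\qquad
\Ls(S_t\theta)\le\Ls(\theta)+M .
\label{eq:hyp}
\end{equation}
Then $\CP\le4K/\lambda$, where $K=e^M(1+\kappa/\lambda)^{k/2}$.
\end{lemma}

\begin{proof}
The image of $\gamma$ under $S_t$ is $t^{-k}q_t\,d\gamma$, where
\[
q_t=\exp\bigl(-\tfrac\lambda2(t^{-2}-1)\|a\|^2\bigr).
\]
Let $\tau=(1+\kappa/\lambda)^{-1/2}$. The first hypothesis gives
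\begin{equation}
\tau^{-k}q_\tau=\tau^{-k}e^{-\kappa\|a\|^2/2}\le Ke^{-\Ls}.
\label{eq:dom}
\end{equation}
Given $f$, put $I=\int\|\nabla f\|^2e^{-\Ls}d\gamma$, $f_\tau=f\circ S_\tau$ and $c=\int f_\tau\,d\gamma$. By $e^{-\Ls}\le1$, the Gaussian Poincar\'e inequality and \eqref{eq:dom},
\begin{equation}
\int(f_\tau-c)^2e^{-\Ls}d\gamma
\le\frac1\lambda\int\|\nabla f\|^2\circ S_\tau\,d\gamma
\le\frac{KI}{\lambda}.
\label{eq:first}
\end{equation}

Next, Cauchy--Schwarz along the segment from $S_\tau\theta$ to $\theta$ gives
\[
(f-f_\tau)^2(\theta)\le\int_\tau^1\|a\|^2\,\|\nabla f(S_t\theta)\|^2\,dt .
\]
Multiply by $e^{-\Ls(\theta)}\le e^Me^{-\Ls(S_t\theta)}$, integrate against $\gamma$, and take $S_t\theta$ as the new variable. This yields
\begin{align}
&\int(f-f_\tau)^2e^{-\Ls}d\gamma\notag\\
&\quad\le e^M\int\|\nabla f\|^2e^{-\Ls}\Bigl(\int_\tau^1t^{-k-2}\|a\|^2q_t\,dt\Bigr)d\gamma
\le\frac{KI}{\lambda}.
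\label{eq:second}
\end{align}
For the last step, the inner integrand equals $\lambda^{-1}t^{1-k}\partial_tq_t$. Its integral is therefore at most $\lambda^{-1}\tau^{-k}(q_1-q_\tau)\le\lambda^{-1}\tau^{-k}$.

Together, \eqref{eq:first} and \eqref{eq:second} give $\int(f-c)^2e^{-\Ls}d\gamma\le4KI/\lambda$. Divide by $Z$.
\end{proof}

\begin{theorem}[Corrected Form of the Das--Dutta Theorem]
\label{thm:main}
The following hold for every depth, every dataset and every $\lambda>0$.
\begin{enumerate}[(a)]
\item $\F$ is smooth and satisfies (i) and (ii). Unless $U$ is frozen and degenerate, (iii) fails for every $s>0$.
\item $1/\lambda\le\CP\le\CLS$. In particular, \eqref{eq:claim} fails whenever $s+d/\lambda<1$.
\item In (R0),
\[
\CP\le\CLS\le e^{4B\sqrt h}/\lambda .
\]
\item In (R1) and (R2),
\[
\CP\le\frac{4eV}{\lambda}\Bigl(1+\frac\kappa\lambda\Bigr)^{k/2}.
\]
Here $k=2h$ and $\kappa=2B^2(h+1)$ in (R1), while $k=(V+2)h$ and $\kappa=2\sqrt{h+1}$ in (R2).
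\end{enumerate}
\end{theorem}

\begin{proof}
(a) This is Lemmas~\ref{lem:easy} and~\ref{lem:fail}.

(b) Adding a multiple of $\one$ to the last bias $b_F$ does not change $\Ls$, because $P\one=0$. Let $f$ be the coordinate of $\theta$ along the corresponding unit vector. Under $\mu$ it has law $\mathcal N(0,1/\lambda)$, and $\|\nabla f\|=1$.

(c) By \eqref{eq:loss},
\begin{equation}
|\Ls-\log V|\le2\max_{i,y}|z_y(x_i)| .
\label{eq:osc}
\end{equation}
In (R0) the right side is at most $2B\sqrt h$. Apply Holley--Stroock.

(d) Let $a$ collect the $k$ trained readout parameters. We check \eqref{eq:hyp} with $M=1+\log V$. The map $S_t$ multiplies all logits by $t$ in (R1), and by $t^2$ in (R2). The loss is convex in the logits and equals $\log V$ when they vanish. Hence
\[
\Ls(S_t\theta)\le\max\{\Ls(\theta),\log V\}\le\Ls(\theta)+M .
\]
For the growth bound, note that
\[
\|\bar g\odot n+\bar b\|\le\sqrt h\,\|\bar g\|+\|\bar b\|\le\sqrt{h+1}\,\|(\bar g,\bar b)\| .
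\]
In (R1) this gives $2|z_y|\le2B\sqrt{h+1}\,\|a\|\le1+\frac\kappa2\|a\|^2$. In (R2) it gives $2|z_y|\le2\sqrt{h+1}\,\|U\|\,\|(\bar g,\bar b)\|\le\frac\kappa2\|a\|^2$. Now apply \eqref{eq:osc} and Lemma~\ref{lem:shrink}.
\end{proof}

\subsection{Necessity of the Dependence on $B$}

Part (b) contradicts \eqref{eq:claim} only for large $\lambda$ and small $s$. The next example contradicts it for all $\lambda$ and $s$, and shows that no other formula in $\lambda,d,s$ can replace it.

\begin{proposition}
\label{prop:B}
Fix $\lambda>0$ and an architecture of type (R1) with $V\ge4$. There are a two-example dataset and tied embedding tables, with rows of norm at most $B$, for which $\CP\to\infty$ as $B\to\infty$.
\end{proposition}

\begin{proof}
Let $\xi=e_2-e_3$. Embed tokens $1,2,3,4$ as $Be_1,-Be_1,\xi,-\xi$, and let all other embeddings, including positional ones, be zero. The two inputs are the single tokens $3$ and $4$, with labels $1$ and $2$ respectively. Their features $n^+$ and $n^-$ depend only on the block parameters, and not on $B$.

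Write $\alpha=\bar g_1$, $\beta=\bar b_1$ and $Y^\pm=\alpha n_1^\pm+\beta$. The first two logits are $BY^\pm$ and $-BY^\pm$, and the others do not depend on $B$. Off the null set $\{Y^+Y^-=0\}$, the function $e^{-\Ls}\le1$ therefore tends to the indicator of the open set
\[
\Omega=\{Y^-<0<Y^+\}\subset\{|\beta|<\sqrt h\,|\alpha|\}.
\]

Both signs of $\alpha$ occur in $\Omega$. To see this, fix $\sigma=\pm1$ and take
\[
g=\one,\qquad W_V=e_1\xi^\top,\qquad W_O=\sigma(e_1-e_2)e_1^\top,
\]
with all other block parameters zero. The final residual vectors are $\pm(\xi+\sigma c(e_1-e_2))$ for some $c>0$. So $(\alpha,\beta)=(\sigma,0)$ gives a point of $\Omega$.

Suppose that $\CP\le C$ along a sequence $B\to\infty$. By dominated convergence, $\nu=\gamma(\,\cdot\mid\Omega)$ satisfies the Poincar\'e inequality with constant $C$. We test it on the usual logarithmic cutoff. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $0<\delta<1$, let
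\[
f_\delta=\operatorname{sgn}(\alpha)\,\chi\bigl(\log|\alpha|/\log\delta\bigr),
\]
which is smooth and vanishes for $|\alpha|\le\delta^2$. As $\delta\to0$, we have $\operatorname{Var}_\nu f_\delta\to\operatorname{Var}_\nu(\operatorname{sgn}\alpha)>0$. On the other hand, $|\beta|<\sqrt h\,|\alpha|$ on $\Omega$, so the density of $\alpha$ under $\nu$ is $O(|\alpha|)$. Thus
\[
\int\|\nabla f_\delta\|^2d\nu\le\frac{C'}{\log^2\delta}\int_{\delta^2}^{\delta}\frac{d\alpha}{\alpha}=\frac{C'}{|\log\delta|}\to0,
\]
a contradiction.
\end{proof}

The same proof works at any fixed temperature, since all positive powers of $e^{-\Ls}$ have the same limit.

\subsection{Other Normalization Conventions}
\label{sec:variants}

\emph{Post-LN blocks.} Here each sublayer acts as $r\mapsto g\odot\LN(r+\text{sublayer}(r))+b$, and the last gain and bias play the role of $(\bar g,\bar b)$. Parts (b)--(d) of Theorem~\ref{thm:main} hold with the same proofs.

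Lemma~\ref{lem:fail} also holds if there are at least two blocks. Apply $T_t$ to the pair $(g,b)$ that ends the first block and to the attention parameters of the second. Let $\Ls_\eta$ be the loss when the skip connection around that attention is multiplied by $\eta$. It is smooth in $(\eta,\theta)$, and $\Ls\circ T_t=\Ls_{t^{-2}}$. So \eqref{eq:scale} holds with $\Ls_0$ in the bracket.

Choose $v\in S$ with some $\langle c_y,v\rangle\ne0$, and take $W_V,W_O$ as before. Set the other gains to $\one$ and the remaining block parameters to zero. Then $\Ls_0=\ell(g_1,b_1)$. When $g_1=0$, all inputs share one feature, which sweeps a segment parallel to $v$ as $b_1$ varies. Since $E$ is strictly convex on that segment, $\ell$ is not constant, and Liouville's theorem applies as before.

\smallskip
\emph{Untrained LayerNorm parameters.} Freezing $(g,b)$ in the pre-LN model does not restore the Villani property. Use the symmetry that divides $(W_V,b_V)$ by $t$ and multiplies $W_O$ by $t$. Along its orbits, the computation of Lemma~\ref{lem:scale} gives
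\[
\Psi_s=t^2\Bigl[\tfrac1s\bigl(\|\nabla'\Ls\|^2+\lambda^2\|W_O\|^2\bigr)-\Delta'\Ls\Bigr]+O(1),
\]
where primes denote derivatives in $(W_V,b_V)$ at the base point. Take a single one-token example with $\tilde r_1\ne0$. Put $W_O=ve_1^\top$, leave $(W_V,b_V)$ free, and set the other trained block parameters to zero. The loss is then a nonnegative function of the first coordinate of the value vector. As in Lemma~\ref{lem:fail}, it is nonconstant for suitable $v$, so it is not concave. Hence $\Delta'\Ls>0$ somewhere, and (iii) fails for all large $s$.

\section{Geometric Interpretation of the Landscape}
\label{sec:geo}

Along the curve $T_t\theta$ of Lemma~\ref{lem:fail}, the network computes one fixed function. Two matrices of size $t$ amplify LayerNorm parameters of size $t^{-2}$. The penalty contributes only order $t^2$ to $\|\nabla\F\|^2$, whereas $\Delta\Ls$ is positive and of order $t^4$. This directly contradicts the uniform bound on $\Delta\Ls$ used in \cite[Lemma~4]{das}. It is compatible with the measurements reported there, since growth along a few random rays does not imply growth along every curve.

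Lemma~\ref{lem:shrink} explains why such sharp valleys do not destroy the spectral gap. From any point, shrinking the readout raises the loss by at most $\log V$. Once the readout is small, the loss is nearly flat in all the other parameters.

\section{Optimization Consequences}
\label{sec:opt}

Let $\nu_t$ be the law of the Langevin diffusion $d\Theta_t=-\nabla\F(\Theta_t)\,dt+\sqrt2\,d\mathsf B_t$, where $\mathsf B$ is Brownian motion. We use the standard facts that $\mathrm{KL}(\nu_t\|\mu)$ contracts at least by the factor $e^{-2t/\CLS}$, and $\chi^2(\nu_t\|\mu)$ at least by $e^{-2t/\CP}$ \cite[Secs.~4.2 and~5.2]{bgl}. In (R0), exponential entropy decay thus follows from Theorem~\ref{thm:main}(c). For a trained readout, it holds from an explicit initialization.

\begin{corollary}[Exponential Mixing]
In (R1) or (R2), let $K=eV(1+\kappa/\lambda)^{k/2}$. Initialize the parameters as independent centered Gaussians, with variance $1/(\lambda+\kappa)$ in the readout and $1/\lambda$ elsewhere. Then for every depth and dataset,
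\[
\mathrm{KL}(\nu_t\|\mu)\le K e^{-\lambda t/(2K)} .
\]
\end{corollary}

\begin{proof}
The law $\nu_0$ is the image of $\gamma$ under $S_\tau$. By \eqref{eq:dom} and $Z\le1$, we have $d\nu_0/d\mu\le K$, so $\chi^2(\nu_0\|\mu)\le K$. Now use $\mathrm{KL}\le\chi^2$ and $\CP\le4K/\lambda$.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Limitations}

Our positive results are weaker than the statement in \cite{das}, as the counterexamples show they must be. The constants do not depend on the depth or the data, but they grow very quickly with the size of the readout and do not predict practical training times. The proofs need a normalization before the readout and fixed input embeddings. We do not recover the discrete-time or PAC-Bayesian claims of \cite{das}.

\subsection{Open Challenges}

We have not determined whether $\CLS$ is finite in (R1) and (R2), or whether it can be bounded there independently of the data. Lemma~\ref{lem:shrink} controls variance only. A similar gap between variance and entropy appears for deep fully connected networks in \cite{tiwary}.

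\section{Conclusions}
\label{sec:concl}

Quadratic weight decay does not make the Transformer loss a Villani function, and the bound \eqref{eq:claim} is false. A data-independent spectral gap nevertheless holds at every depth, and so does a log-Sobolev inequality when the readout is frozen. The proofs use only bounded final features, convexity of the cross-entropy, and comparison with a Gaussian.

\begin{thebibliography}{13}

\bibitem{das}
A.~Das and S.~Dutta, ``Weight-decay turns Transformer loss landscapes Villani: Functional-analytic foundations for optimization and generalization,'' arXiv:2605.06599, 2026.

\bibitem{villani}
C.~Villani, ``Hypocoercivity,'' \emph{Mem. Amer. Math. Soc.}, vol.~202, no.~950, 2009.

\bibitem{shi}
B.~Shi, W.~J. Su, and M.~I. Jordan, ``On learning rates and Schr\"odinger operators,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.

\bibitem{gopalani}
P.~Gopalani and A.~Mukherjee, ``Global convergence of SGD on two layer neural nets,'' arXiv:2210.11452, 2022.

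\bibitem{sun}
Z.~Sun, D.~Kumar, A.~F. Frangi, A.~Mukherjee, and M.~Sun, ``Convergent stochastic training of multi-headed attention and understanding LoRA,'' arXiv:2605.07959, 2026.

\bibitem{tiwary}
N.~Tiwary, M.~Jhajharia, and A.~Banerjee, ``Width improves posterior sampling in Bayesian neural networks,'' arXiv:2611.38578, 2026.

\bibitem{dinh}
L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio, ``Sharp minima can generalize for deep nets,'' in \emph{Proc. ICML}, 2017.

\bibitem{lv}
W.~Lv, X.~Wang, Y.~Wang, and L.~Zhu, ``Improved analysis for Hessian-free high-resolution Monte Carlo sampling,'' arXiv:2608.25052, 2026.

\bibitem{diaconis}
P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~1, pp.~36--61, 1991.

\bibitem{bgl}
D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

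\bibitem{holley}
R.~Holley and D.~Stroock, ``Logarithmic Sobolev inequalities and stochastic Ising models,'' \emph{J. Stat. Phys.}, vol.~46, pp.~1159--1194, 1987.

\bibitem{ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.

\end{thebibliography}

\end{document}
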